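# The Price of a Changing Safe Subgraph in CMDPs with Step-Wise Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Zuo, Stradi, Xue and Vakili (2026) obtain $\widetilde O(\sqrt K)$ regret and violation over $K$ episodes of a tabular constrained MDP with step-wise constraints. We determine how much of this guarantee survives when the learner must also tolerate $L$ changes of the costs, with rewards and transitions fixed. If its strong dynamic regret must be at most $R$, then its worst-case violation on instances with only $m\le L$ changes is
$$\Omega\Bigl(K\sqrt{\bigl(m+\min\{L,\sqrt{LK/R}\}\bigr)/R}\Bigr).$$
This includes stationary instances, where $m=0$. If only the signed regret must be sublinear, the bound is $\Omega\bigl(\sqrt{(m+\sqrt L)K}\bigr)$. For $L\le\sqrt K\le R$, we give an algorithm that attains these bounds for all $m$ at once, up to factors polynomial in the model size and $\log K$. In particular, one possible change raises the minimax rate of strong regret and violation from $\sqrt K$ to $K^{2/3}$. Moreover, every learner with $\widetilde O(\sqrt K)$ stationary violation has linear signed regret on some instance with polylogarithmically many changes.

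## 1 Introduction

In a constrained Markov decision process (CMDP) with step-wise constraints, the mean cost of every decision must stay below a threshold. The feasible policies are those confined to a safe subgraph. Zuo et al. (2026) measure the difficulty of learning this subgraph by an identification complexity $\kappa$, which counts the executions needed to rule out an unsafe action. Their algorithm SVAE pays this price once per action. Its violation is $\widetilde O(\sqrt K)$ in general and polylogarithmic under a fixed cost gap.

They also show that the costs alone can reshape the safe subgraph while rewards and transitions stay the same. We ask what happens if this occurs during learning, for example because a hazard is repaired.

Without constraints, tolerance to change is essentially free. Wei and Luo (2021) convert optimistic algorithms into ones with dynamic regret $\widetilde O(\sqrt{(m+1)K})$ for every number $m$ of changes, without knowing $m$. Since SVAE is optimistic, one might expect the same improvement here. This raises two questions:

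> *(i) Can the guarantees of SVAE be kept by a learner that follows a changing safe subgraph?*
>
> *(ii) If not, how much violation does this ability cost, especially when nothing changes?*

The first answer is no. We answer the second with matching bounds.

- **Repeated identification.** Section 3 shows that tolerating one change with strong regret $R$ multiplies the identification complexity by $K/R$.
- **Violation lower bounds.** Section 5.2 shows that a learner tolerating $L$ changes must behave as if at least $\min\{L,\sqrt{LK/R}\}$ of them occur. For signed regret this number is $\sqrt L$. The hard instances have known deterministic rewards and transitions, so the variance terms of Zuo et al. vanish.
- **A matching algorithm.** Sections 4 and 5.1 show that there is no further price in terms of $K,L,m$ and $R$. This holds for all tabular CMDPs with unknown rewards and transitions.
- **Minimax rates.** With $L\le\sqrt K$ changes, the best common rate for regret and violation is $L^{1/3}K^{2/3}$ for strong regret and $\sqrt{LK}$ for signed regret.

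### 1.1 Related Work

**Step-wise constraints.** Chen et al. (2022) study per-round safety in bandits. Xiong et al. (2023) prove upper and lower violation bounds of order $\sqrt K$ for tabular MDPs. Zuo et al. (2026) add variance adaptivity and an $\Omega(\kappa\log(1/\delta))$ elimination bound on witness trees. All three assume stationary costs.

**Non-stationary learning.** Auer et al. (2019), Chen et al. (2019) and Wei and Luo (2021) adapt to an unknown number of changes by randomly replaying discarded choices. We use this device too. Garivier and Moulines (2011) trade stationary regret against regret after one change, and Theorem 1 follows their block argument. Their trade-off is compatible with $\sqrt K$ on both sides, whereas ours is not. X. Zhang (2026) and Y. Zhang et al. (2026) study related sensitivities to change for noiseless bandits and satisficing regret.

Ding and Lavaei (2023), Si Salem (2026) and Stradi et al. (2026) treat changing constraints on expected cost, with bounds in terms of variation or corruption. Step-wise constraints behave differently because an arbitrarily small change of cost can move the optimal value by a constant. We know of no earlier tight bound for this setting.

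**Statistical and algorithmic tools.** The quantity $\min\{L,\sqrt{LK/R}\}$ comes from sparse signal detection, and we use the second-moment method of that theory (Baraud, 2002; Ingster and Suslina, 2003). The resulting limit on adaptation resembles the one for confidence sets (Robins and van der Vaart, 2006). Our algorithm borrows multiscale tests (Frick et al., 2014), difference-based variance estimates (Rice, 1984) and truncated empirical kernels (Z. Zhang et al., 2022). Its exponentially growing penalty follows Sinha and Vaze (2024).

## 2 Problem Formulation

**Episodic CMDP.** There are $S$ states, $A\ge2$ actions, a horizon $H$, a fixed initial state and a known threshold $\tau\in[0,1]$. We write $x=(s,a,h)$ for a triple and set $d=SAH$. Rewards and costs lie in $[0,1]$, and each visit produces fresh observations. Before episode $k$, the learner chooses a deterministic Markov policy $\pi^k$, possibly at random. A policy $\pi$ has value $V^\pi$ and visits $x$ with probability $\mu^\pi(x)$.

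**Changing costs.** The kernel $P$ and the reward distributions are fixed. The cost distributions may depend on $k$ and are chosen before the interaction. A *change* is an episode whose cost distributions differ from those of the previous episode. Let $\gamma_k(x)$ be the mean cost at $x$ in episode $k$, minus $\tau$.

A policy is *safe in episode $k$* if $\gamma_k(x)\le0$ whenever $\mu^\pi(x)>0$. Equivalently, it stays in the safe subgraph of that episode. All instances below satisfy the following assumption.

**Assumption 1 (Feasibility).** Every episode has a safe policy.

**Performance metrics.** Let $V_k^\star$ be the largest value of a policy that is safe in episode $k$. Signed regret, strong regret and violation are
$$\mathcal R=\sum_{k=1}^K\bigl(V_k^\star-V^{\pi^k}\bigr),\qquad 
\mathcal R_+=\sum_{k=1}^K\bigl[V_k^\star-V^{\pi^k}\bigr]_+,\qquad
\mathrm{Viol}=\sum_{k=1}^K\sum_{h=1}^H\bigl[\gamma_k(x_h^k)\bigr]_+ .$$
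Without changes, these are the three metrics used by Zuo et al.

Throughout, $L\ge1$ is the number of changes to be tolerated, $m\le L$ bounds the number that occur, and $R$ is a budget for strong regret. We set
$$L_0:=\min\bigl\{L,\sqrt{LK/R}\bigr\}.$$
The symbol $\lesssim$ hides a factor polynomial in $S,A,H$ and $\log(2K/\delta)$.

## 3 Safety Identification under Changing Costs

### 3.1 One Change

Consider a stationary CMDP with $\tau=1/2$ in which one unsafe initial action $u$ has reward one and all other rewards are zero. We call it a *tree instance* if there are triples $v$, called leaves, and numbers $q_v\in(0,1]$ and $\Delta_v\in(0,1/4]$ with two properties:

(a) The cost at $v$ is $\mathrm{Ber}(1/2+\Delta_v)$, independently of all other observations. Replacing it by $\mathrm{Ber}(1/2-\Delta_v)$ makes $u$ safe.

(b) Every policy satisfies $\sum_v\mu^\pi(v)/q_v\le\mathbf 1\{\pi\text{ plays }u\}$.

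Put $\kappa=\sum_v 1/(q_v\Delta_v^2)$. The witness trees of Zuo et al. (2026, Appendix G.2), rooted at the initial state, have both properties, and $\kappa$ is then their identification complexity of $u$.

**Theorem 1 (Repeated identification).** *Let $1\le R\le K/9$. Suppose a learner has $\mathbb E\mathcal R_+\le R$ on all instances with at most one change. On every tree instance, the number $T$ of episodes in which it plays $u$ satisfies*
$$\mathbb ET\ge\min\Bigl\{\frac K4,\ \frac{K\kappa}{1152R}\Bigr\}.$$

The simplest example is the *two-action instance*, with $S=H=1$. Its risky action has reward one and cost $\mathrm{Ber}(1/2+\gamma_k)$. Its idle action has reward and cost zero. Padding with zero rewards and costs embeds it in any larger model.

For $\gamma_k\equiv\Delta$ we have $\kappa=\Delta^{-2}$ and $\mathrm{Viol}=\Delta T$. A constant gap therefore forces violation $\Omega(K/R)$. The choice $\Delta=1/(4\sqrt R)$ gives
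$$\mathbb E\,\mathrm{Viol}\ge \frac{K}{288\sqrt R}.\tag{1}$$

### 3.2 Changes That Preserve the Mean

With many changes, safe periods can be hidden without moving the average cost. In the two-action instance, cut the episodes into $n$ consecutive blocks of length at most $\ell$. Draw independent variables $Z_b\sim\mathrm{Ber}(f)$. In block $b$, set
$$\gamma_k=0\ \text{ if }Z_b=1,\qquad \gamma_k=\Delta/(1-f)\ \text{ if }Z_b=0.\tag{2}$$
Let $\mathbb Q$ be the law of the $K$ costs of the risky action, and let $\mathbb Q_b^z$ be this law given $Z_b=z$. Let $\mathbb P$ be their law when $\gamma_k\equiv\Delta$.

**Proposition 1.** *If $0<f\le1/2$, $0<\Delta\le1/10$ and $5\ell\Delta^2\le1$, then*
$$\begin{aligned}
\mathrm{KL}(\mathbb Q\|\mathbb P)&\le100nf^2\ell^2\Delta^4,\\
\mathrm{KL}(\mathbb Q_b^1\|\mathbb P)&\le5\ell\Delta^2+100nf^2\ell^2\Delta^4,\\
\mathrm{KL}(\mathbb Q_b^1\|\mathbb Q_b^0)&\le20\ell\Delta^2.
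\end{aligned}$$

The first bound limits the ability to detect that safe blocks exist. The third limits the ability to locate them. Both results of this section are proved in Appendix E.

## 4 Audited Elimination

The algorithm penalizes triples that appear unsafe and audits each penalty by replaying a high-value policy that incurs it. A scan test detects individually visible changes. A pooled quadratic test detects many small changes such as (2).

**Phases and stages.** Let $\iota=C_0\log(2SAHK/\delta)$. Here and below, $C_0$ and $C_1$ are sufficiently large universal constants. Each *phase* has a guess $j$ for the number of changes and uses
$$\epsilon=\sqrt{j/R},\qquad W=\sqrt{jR},\qquad M=7Sd\iota j,\qquad \overline W=C_1Sd^3\iota^4W.$$
It maintains gap estimates $p(x)\ge0$ and a multiplier $\lambda$. It is divided into *stages*, and planning is done once per stage.

**Frozen model.** At the start of a stage, compute the counts $N(x)$ and $N(x,s')$ and the empirical rewards $\hat r(x)$ from all past episodes. Set $\hat r(x)=0$ if $N(x)=0$. A transition is *kept* if $N(x,s')\ge n_0:=100H^2\iota$.

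Let $\tilde P$ equal the empirical kernel on kept transitions and zero elsewhere. Let $\tilde\mu^\pi$ be the occupancy measure of this substochastic kernel. Define
$$\beta(x)=\min\bigl\{2,\,2Sn_0/\sqrt{N(x)}\bigr\},\qquad 
J(\pi)=\sum_x\tilde\mu^\pi(x)\bigl(\hat r(x)+H\beta(x)\bigr)\in[0,3H^2].$$

**Planning.** Put $\nu(\pi)=\max_x\tilde\mu^\pi(x)p(x)$. The *null class* is $\{\pi:\nu(\pi)\le\epsilon\}$ and has scale $0$. For each $x$ and each $\Delta\in\{\epsilon,2\epsilon,4\epsilon,\dots\}\cap(0,1]$, the class of the pair $(x,\Delta)$ is
$$\{\pi:\ \tilde\mu^\pi(x)p(x)\ge\Delta,\ \ \nu(\pi)\le2\Delta\}$$
and has scale $\Delta$. The classes cover all policies. Each nonempty class is represented by a member that maximizes $J$.

The *lead policy* is a representative maximizing $J-\lambda\cdot\text{scale}$, and $\Phi$ denotes this maximum. A pair is *audited* if its representative has $J>\Phi$.

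**Sampling.** There are $Q\le d\iota$ pairs. The episodes of the phase are assigned to them cyclically, and those assigned to a pair are its *slots*. The slots of $(x,\Delta)$ are cut into consecutive blocks of length
$$\ell=\begin{cases}\lceil65\iota/\Delta^2\rceil&\text{if }W\Delta\ge L\quad\text{(long blocks)},\\ 2\lceil W/(L\Delta)\rceil&\text{if }W\Delta<L\quad\text{(short blocks)}.\end{cases}$$

At the first slot of each block, toss a coin with success probability $\rho=\epsilon/\Delta$. On success, if the pair is audited, play its representative in the slots of the block until the block or the stage ends. Each such episode gives a *sample* $Y$, equal to the observed cost at $x$ minus $\tau$, or to zero if $x$ is not visited. A block with $\ell$ samples is *complete*.

Every other episode plays the lead policy and is *charged* the scale of that policy's class.

**Scan test.** Fix an audited pair. A number $z\in\{1/K,2/K,\dots,1\}$ is *consistent* if $z\ge\Delta/2$ and
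$$\Bigl|\sum_{i\in I}(Y_i-z)\Bigr|\le2\sqrt{|I|\iota}$$
for every run $I$ of consecutive samples of the pair in the current stage. The test fails when no consistent number remains. The pair's *centre* for the stage is the smallest consistent number. If the test has just failed, the centre keeps its previous value.

**Pooled test.** Fix a pair with short blocks. For a complete block $B$ with samples $Y_1,\dots,Y_\ell$, whose stage has centre $z$, put
$$U_B=\Bigl(\sum_{i=1}^\ell(Y_i-z)\Bigr)^2-\sum_{t=1}^{\ell/2}(Y_{2t-1}-Y_{2t})^2 .$$
Let $U$ be the sum of $U_B$ over the pair's complete blocks in the whole phase. Let $n$ be the number of its samples in the phase. The test fails if $U>60\iota(M\ell+\sqrt{\ell n})$.

**Algorithm 1 (Audited Elimination).** Start with $j=L_0$. Begin every phase with $p\equiv0$ and $\lambda=1/K$. After each episode, do the following.

1. *Model update.* If some $N(x,s')$ has just become one of $1,2,4,\dots$, end the stage.
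2. *Raise.* For each $x$, let $p^+(x)=\max\{2p(x),\epsilon\}$. If, for some $t$, the last $t$ costs observed at $x$ in this stage have mean above $\tau+p^+(x)+\sqrt{\iota/t}$, set $p(x)\leftarrow p^+(x)$ and end the stage.
3. *Multiplier.* If the charges incurred in this phase at the current $\lambda$ total at least $2\overline W$, double $\lambda$ and end the stage.
4. *Alarm.* If a scan test fails, or if a new stage is due and its null class would be empty, record an alarm, set $p\equiv0$ and end the stage.
5. *New phase.* If the phase has more than $j$ alarms or a pooled test fails, start a new phase with $j\leftarrow\min\{2j,L\}$.

## 5 Learning Guarantees

### 5.1 Regret and Constraint Violation

**Theorem 2 (Upper bound).** *Let $1\le L\le\sqrt K\le R\le K$. On every instance with $m\le L$ changes, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathcal R\lesssim\sqrt K,\qquad \mathcal R_+\lesssim R,\qquad \mathrm{Viol}\lesssim K\sqrt{\frac{m+L_0}{R}} .$$

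The algorithm does not know $m$. Taking $\delta=1/(2KH)$ gives the same bounds in expectation. Taking $R=K$ gives signed regret $\lesssim\sqrt K$ with violation $\lesssim\sqrt{(m+\sqrt L)K}$. The proof is in Appendices A–D.

**Remark 1.** Suppose randomized Markov policies are allowed, and regret is measured by their values. Then each class is a polytope in $\tilde\mu$ and each representative solves a linear program. The algorithm runs in polynomial time, and the proof is unchanged.

### 5.2 Violation Lower Bounds

**Theorem 3 (Lower bound).** *Let $0\le m\le L$ be integers with $L\ge1$.*

*(i) Let $L\le R\le K/100$. Suppose a learner has $\mathbb E\mathcal R_+\le R$ on all two-action instances with at most $L$ changes. Then some two-action instance with at most $m$ changes has*
$$\mathbb E\,\mathrm{Viol}\ge\frac K{2400}\sqrt{\frac{m+L_0}{R}}.$$

*(ii) Let $L\le K$. Suppose a learner has $\mathbb E\mathcal R\le K/8$ on all two-action instances with at most $L$ changes. Then some two-action instance with at most $m$ changes has*
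$$\mathbb E\,\mathrm{Viol}\ge\frac1{200}\sqrt{(m+\sqrt L)K}.$$

The proof is in Appendix E. It allows the learner to know the rewards, the transitions and a policy of zero cost.

Set $m=L$ and balance regret against violation. For $L\le\sqrt K$ and large $K$, Theorems 2 and 3 give the minimax rates $L^{1/3}K^{2/3}$ for strong regret and $\sqrt{LK}$ for signed regret. Setting $m=0$ answers our first question.

**Corollary 1.** *Suppose a learner has $\mathbb E\,\mathrm{Viol}\le\alpha\sqrt K$ on all stationary two-action instances, where $\alpha\ge1$ and $K\ge(200\alpha)^4+1$. Then:*

- *some instance with at most one change has $\mathbb E\mathcal R_+>K/(300\alpha)^2$;*
- *some instance with at most $(200\alpha)^4+1$ changes has $\mathbb E\mathcal R>K/8$.*

*Proof.* Apply (1) with $R=K/(300\alpha)^2$. Apply Theorem 3(ii) with $m=0$ and $L=\lfloor(200\alpha)^4\rfloor+1$. ∎

Any learner satisfying the violation bound of Zuo et al. (2026, Theorem 3), run with $\delta=1/K$, has polylogarithmic $\alpha$. No modification of SVAE can therefore keep that bound and adapt to changing costs as in Wei and Luo (2021).

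Our bounds are tight in $K,L,m$ and $R$ up to logarithmic factors. We have not optimized the dependence on $S,A,H$, and Algorithm 1 is not variance-adaptive. The upper bound does not cover $L>\sqrt K$ or changing rewards and transitions.

## A Preliminaries

In the appendices, $O(\cdot)$ hides universal constants that do not depend on $C_1$.

### A.1 Confidence Events

Let $\xi_i$ be martingale differences, each conditionally supported in an interval of length one. Let $G_i$ be predictable, and fix $\eta>0$. By Hoeffding's lemma, with probability at least $1-2e^{-\iota}$,
$$\Bigl|\sum_i G_i\xi_i\Bigr|\le\frac\eta8\sum_iG_i^2+\frac\iota\eta.\tag{A.1}$$
For $n$ terms with $|G_i|\le G$, a suitable $\eta$ bounds the right side by $G\sqrt{n\iota}$.

Next, let $X_i\in[0,b]$ be adapted, with conditional means $\bar X_i$. With probability at least $1-2e^{-\iota}$, the multiplicative Chernoff bounds give
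$$\sum_i X_i\le2\sum_i\bar X_i+b\iota,\qquad \sum_i\bar X_i\le2\sum_i X_i+2b\iota.\tag{A.2}$$

Every use of a concentration inequality below is indexed by at most a phase, a triple or transition, a scale, a grid point $z$ and an interval of indices. Sequences of random length are padded with zeros. There are polynomially many such choices in $SAHK$. For large $C_0$, all these inequalities therefore hold together with probability at least $1-\delta$. We work on this event through Appendix D.

In particular, any $n$ consecutive cost observations at a triple, or samples of a pair, deviate in total from their conditional means by at most $\sqrt{n\iota}$.

### A.2 The Frozen Model

**Lemma A.1.** *In every stage and for every policy $\pi$:*

*(a) $\tilde\mu^\pi(x)\le2\mu^\pi(x)$, and $\pi$ reaches $x$ using only kept transitions with probability at most $2\tilde\mu^\pi(x)$.*

*(b) $J(\pi)\ge V^\pi$.*

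*Moreover, if $J_k$ is the function in use in episode $k$, then $\sum_k(J_k(\pi^k)-V^{\pi^k})\lesssim\sqrt K$. At most $3n_0Sd$ episodes use a transition that is not kept.*

*Proof.* For a kept transition, write $a=N(x,s')$ and $\bar a=N(x)P(s'|x)$. Bernstein's inequality gives
$$|a-\bar a|\le\sqrt{2\bar a\iota}+\iota\le\frac{\bar a}{8H}+5H\iota\le\frac{\bar a}{8H}+\frac a{20H}.$$
Thus $a/\bar a\in[e^{-1/(2H)},e^{1/(2H)}]$. Multiplying along paths proves (a).

Dropped transitions have empirical mass at most $Sn_0/N(x)$. With Hoeffding's inequality, this shows that $\beta(x)$ bounds both $|\hat r(x)-r(x)|$ and $\|\tilde P(\cdot|x)-P(\cdot|x)\|_1$. Telescoping the Bellman equations gives
$$V^\pi-\sum_x\tilde\mu^\pi(x)\hat r(x)=\sum_x\tilde\mu^\pi(x)\bigl[r(x)-\hat r(x)+(P-\tilde P)V^\pi_{h+1}(x)\bigr].$$
Each bracket is at most $H\beta(x)$ in absolute value. Hence
$$0\le J(\pi)-V^\pi\le4H\sum_x\mu^\pi(x)\beta(x).$$

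By step 1, the counts before any episode are at most twice the frozen counts. A visit to $x$ preceded by $t\ge1$ visits therefore has $\beta(x)\le2Sn_0\sqrt{2/t}$. Summing over visits and applying (A.2) bounds the total optimism. Finally, a transition that is not kept has been used fewer than $2n_0$ times, which gives the last claim. ∎

### A.3 Parameters and Stages

Since $1\le j\le L\le R\le K$, we have
$$K^{-1/2}\le\epsilon\le1,\qquad W=j/\epsilon=R\epsilon,\qquad M/\epsilon=7Sd\iota W.\tag{A.3}$$

Suppose a pair has short blocks. Then $j=W\epsilon\le W\Delta<L$. This forces $L_0=\sqrt{LK/R}$, so $j^2R\ge LK$ and $W^4\ge LKR\ge L^4$. Consequently,
$$W\ge L,\qquad \epsilon W^3\ge LK,\qquad \frac{2W}{L\Delta}\le\ell\le\frac{4W}{L\Delta}\le\frac4{\Delta^2}.\tag{A.4}$$
For both kinds of blocks, we therefore have
$$\ell\Delta^2\le66\iota,\qquad L\ell\Delta\le66\iota W.\tag{A.5}$$

**Lemma A.2.** *We always have $p(x)<1$. A phase has at most $\iota$ doublings of $\lambda$ and at most $M$ stages.*

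*Proof.* Costs are at most one, so a raise requires $p^+(x)<1$. Each $p(x)$ is thus raised at most $\iota$ times between resets.

Once $\lambda\epsilon>3H^2$, the lead policy represents the null class and nothing is charged. There are thus at most $\log_2(6H^2K^2)\le\iota$ doublings.

There are at most $Sd\iota$ model updates, $j+1$ alarms and $(j+1)d\iota$ raises. The number of stages is at most $1+\iota+Sd\iota+2j+2jd\iota\le M$. ∎

Cutting a phase at all stage boundaries and all changes gives at most $M+m$ intervals. We call them *pieces*.

## B Analysis of the Audits

Fix a phase and a pair $(x,\Delta)$. Write its samples as $Y_i=\theta_i+\xi_i$. For a sample taken in episode $k$ with policy $\pi$, the conditional mean is $\theta_i=\mu^\pi(x)\gamma_k(x)$. It is constant on each piece.

Since $|Y_i-z|\le2\le\sqrt\iota$, the centre $z$ of a stage satisfies
$$\Bigl|\sum_{i\in I}(Y_i-z)\Bigr|\le3\sqrt{|I|\iota}\tag{B.1}$$
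for every run $I$ in that stage, even if its last sample caused an alarm.

For short blocks, let $m'$ count the couples $(Y_{2t-1},Y_{2t})$ in complete blocks whose two samples are separated by a change. Clearly $m'\le m$. Apply (A.2) to the coins, weighting each block first by $\ell$ and then by its number of separated couples of slots. At all times,
$$n\le2\rho K+3\ell\iota,\qquad m'\le2\rho L+\ell\iota.\tag{B.2}$$
The bound on $n$ also holds for long blocks.

### B.1 The Pooled Statistic

For a complete block $B$ with centre $z$, put $D_B=\sum_{i\in B}(\theta_i-z)$. Let $\mathcal D=\sum_BD_B^2$, summed over the pair's complete blocks in the phase.

**Lemma B.1.** *For a pair with short blocks, at all times,*
$$|U-\mathcal D|\le\tfrac12\mathcal D+4\iota\bigl(M\ell+\sqrt{\ell n}\bigr)+4m'.$$

*Proof.* Write $\Xi_B=\sum_{i\in B}\xi_i$ and $E_B=\Xi_B^2-\sum_t(\xi_{2t-1}-\xi_{2t})^2$. Then $U_B$ equals $D_B^2+2D_B\Xi_B+E_B$, up to an error of at most $4$ for each couple separated by a change.

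*Cross terms.* Fix a grid point $z$. The cost sequence is fixed in advance, so the value that $D_B$ takes if the block is completed is determined at its first slot. We may therefore apply (A.1) with weights $2D_B$ and $\eta=1/\ell$. The complete blocks of one stage form a run of consecutive samples. Summing over them gives
$$\Bigl|\sum_B2D_B\Xi_B\Bigr|\le\tfrac12\sum_BD_B^2+\ell\iota .$$
This holds for every grid point, and hence for the centre. The stages together contribute at most $\mathcal D/2+M\ell\iota$.

*Noise terms.* Index the samples within a block. Expanding the squares gives $E_B=\sum_iG_i\xi_i$, where
$$G_i=2\sum_{i'<i}\xi_{i'}+2\xi_{i-1}\mathbf 1\{i\text{ is even}\}.$$
These weights are predictable, and they are also defined in incomplete blocks. On our event, $|G_i|\le4\sqrt{\ell\iota}$. Apply (A.1) to the weights truncated at this level. The sum of $G_i\xi_i$ over all $n$ samples is then at most $4\iota\sqrt{\ell n}$ in absolute value.

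Each stage has at most one incomplete sampled block. Its contribution is $(\sum\xi_i)^2-\sum\xi_i^2+2\sum\xi_{2t-1}\xi_{2t}$, which is at most $3\ell\iota$ in absolute value. Hence $|\sum_BE_B|\le4\iota\sqrt{\ell n}+3M\ell\iota$. Adding the bounds proves the lemma. ∎

### B.2 The Guess Does Not Overshoot

**Lemma B.2.** *Step 5 never ends a phase with $j\ge m$. Hence every phase has $j\le\max\{L_0,2m\}$, and there are at most $2+\log_2L$ phases.*

*Proof.* Suppose that all episodes since the last reset of $p$ have the same gaps $\gamma$. By step 2, $p(x)>0$ then implies $p(x)\le\gamma(x)$. A safe policy therefore has $\nu=0$, by Lemma A.1(a), so the null class is nonempty.

In this situation, the samples of an audited pair in the current stage have the constant mean
$$\theta=\mu^\pi(x)\gamma(x)\ge\tfrac12\tilde\mu^\pi(x)p(x)\ge\Delta/2 .$$
Rounding $\theta$ up to the grid gives a consistent number, so no alarm occurs. Each alarm thus needs its own change, and there are at most $m\le j$ alarms.

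Now consider a piece containing $t$ samples with mean $\theta$ and centre $z$. By (B.1), $t|\theta-z|\le4\sqrt{t\iota}$, so $t(\theta-z)^2\le16\iota$. Cauchy–Schwarz and $m\le j\le M$ give
$$\mathcal D\le\ell\sum_i(\theta_i-z)^2\le16\ell\iota(M+m)\le32M\ell\iota .$$
Lemma B.1 now yields $U\le56\iota(M\ell+\sqrt{\ell n})$. No pooled test fails. ∎

### B.3 Mistaken Penalties Are Rare

Let $w(x,\Delta)$ be the number of episodes $k$ of the phase in which $(x,\Delta)$ is audited and $\gamma_k(x)\le0$.

**Lemma B.3.** *In every phase, including those with $j<m$,*
$$\sum_{(x,\Delta)}\Delta\,w(x,\Delta)\le\overline W.$$

*Proof.* Fix a pair, and evaluate all quantities just before the last episode of the phase. This reduces $w$ by at most one. At that time, the pooled test has not failed.

*Counting blocks.* Call a block *eligible* if the pair is audited at its first slot and $\gamma_k(x)\le0$ at all its slots. Eligibility is determined before the coin is tossed. Let $e$ be the number of eligible blocks that have begun, and let $\chi$ be the number of these that are complete.

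At most one sampled block per stage is incomplete. Thus (A.2) gives
$$\rho e\le2(\chi+M)+2\iota\le2\chi+4M.$$
The episodes counted by $w$ form a union of at most $M+L$ pieces. A piece of length $t$ contains at least $t/(Q\ell)-2$ whole blocks. Hence $w\le1+Q\ell(e+2M+2L)$. Since $1/\rho=\Delta/\epsilon\ge1$,
$$\Delta w\le1+Q\Bigl[2L\ell\Delta+6M\frac{\ell\Delta^2}\epsilon+2\chi\frac{\ell\Delta^2}\epsilon\Bigr].\tag{B.3}$$
By (A.3) and (A.5), the first two terms in brackets are $O(Sd\iota^2W)$. It remains to bound the third.

*Long blocks.* A complete eligible block would satisfy
$$\sum_i(Y_i-z)\le\sqrt{\ell\iota}-\ell\Delta/2<-3\sqrt{\ell\iota}.$$
This contradicts (B.1), so $\chi=0$.

*Short blocks.* Each complete eligible block has $D_B^2\ge\ell^2\Delta^2/4$. The pooled test has not failed, so Lemma B.1 gives $\mathcal D\le128\iota(M\ell+\sqrt{\ell n})+8m'$. Therefore
$$\chi\frac{\ell\Delta^2}\epsilon\le\frac{4\mathcal D}{\ell\epsilon}
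=O\Bigl(\frac{\iota M}\epsilon+\frac\iota\epsilon\sqrt{\frac n\ell}+\frac{m'}{\ell\epsilon}\Bigr).$$
By (A.4), $2\rho/\ell\le\epsilon L/W$. Combining this with (B.2), (A.3) and (A.4) gives
$$\frac1\epsilon\sqrt{\frac n\ell}\le\sqrt{\frac{KL}{\epsilon W}}+\frac{\sqrt{3\iota}}\epsilon=O(\sqrt\iota\,W),\qquad
\frac{m'}{\ell\epsilon}\le\frac{L^2}W+\frac\iota\epsilon=O(\iota W).$$

In both cases, (B.3) gives $\Delta w=O(QSd\iota^2W)$. Summing over the $Q\le d\iota$ pairs proves the lemma for large $C_1$. ∎

## C Regret Analysis

Fix a phase. Let $\Phi_k$ and $\lambda_k$ be the values in use in episode $k$. Let $g_k$ be the charge of the episode, with $g_k=0$ when a sample is taken. The definitions of the lead policy and of audited pairs give
$$J_k(\pi^k)\ge\Phi_k+\lambda_kg_k .$$

Choose a class containing an optimal safe policy of episode $k$. If it is the class of an audited pair $(x,\Delta)$, set $\sigma_k=\Delta$. Otherwise set $\sigma_k=0$. Lemma A.1(b) and the definition of $\Phi_k$ give $V_k^\star\le\Phi_k+\lambda_k\sigma_k$. Hence
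$$V_k^\star-J_k(\pi^k)\le\lambda_k(\sigma_k-g_k).\tag{C.1}$$

If $\sigma_k>0$, the safe policy has $\tilde\mu(x)>0$. It then visits $x$ with positive probability, so $\gamma_k(x)\le0$. Lemma B.3 therefore gives $\sum_k\sigma_k\le\overline W$.

**Strong regret.** Every nonzero $\sigma_k$ is at least $\epsilon$. The left side of (C.1) is thus positive in at most $\overline W/\epsilon\lesssim R$ episodes of the phase. It is always at most $H$.

**Signed regret.** If $\lambda$ is never doubled, (C.1) sums to at most one over the phase. Otherwise, let $\lambda_{\rm f}$ be its final value. Charges of at least $2\overline W$ were incurred at $\lambda_{\rm f}/2$, so
$$\sum_k\lambda_k(\sigma_k-g_k)\le\lambda_{\rm f}\overline W-\frac{\lambda_{\rm f}}2\cdot2\overline W=0.$$

Sum over the phases using Lemma B.2, and add the total optimism from Lemma A.1. This proves both regret bounds of Theorem 2. ∎

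## D Constraint Violation

Fix a phase, a piece and a triple $x$. Suppose $x$ has gap $\gamma>0$ on the piece and is visited $t\ge1$ times. The first $t-1$ visits did not trigger a raise, so
$$(t-1)\gamma\le(t-1)p^+(x)+2\sqrt{(t-1)\iota}.$$
Hence $t\gamma\le t(2p(x)+\epsilon)+3\sqrt{t\iota}$. Summing over pieces and triples, the violation of the phase is at most
$$2\sum_{k,h}p_k(x_h^k)+HK\epsilon+3d\sqrt{(M+m)K\iota}.\tag{D.1}$$

Separate the episodes that use a transition that is not kept. Lemma A.1 and (A.2) then give
$$\sum_{k,h}p_k(x_h^k)\le3n_0SdH+4d\sum_k\nu_k(\pi^k)+H\iota.$$

An episode of the lead policy has $\nu_k(\pi^k)\le\epsilon+2g_k$. By Lemma A.2, the charges total at most $(\iota+1)(2\overline W+1)\lesssim W$.

A sample of $(x,\Delta)$ has $\nu_k(\pi^k)\le2\Delta$. By (B.2), (A.5) and (A.3), the number $n$ of such samples satisfies
$$\Delta n\le2\epsilon K+3\iota\ell\Delta\lesssim\epsilon K+W.$$

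Since $W=R\epsilon\le K\epsilon$, the quantity (D.1) is
$$\lesssim K\epsilon+\sqrt{(j+m)K}\lesssim K\sqrt{(j+m)/R}.$$
Summing over the phases with Lemma B.2 completes the proof of Theorem 2. ∎

## E Lower Bounds

### E.1 Proof of Theorem 1

Let $\ell=\lceil8R\rceil\le9R$, and fix a block of $\ell$ consecutive episodes. Let $T_u$ and $T_v$ count the visits to $u$ and to leaf $v$ in this block. Suppose that $\mathbb ET_u\le\ell/2$ on the stationary instance.

For a leaf $v$, consider the instance that makes replacement (a) from the start of the block onward. It has at most one change, and its optimal safe value in the block is one. The regret assumption forces the expectation of $T_u$ on this instance to be at least $\ell-R\ge7\ell/8$.

The two laws of the history through the end of the block are thus at total variation distance at least $3/8$. We have $\mathrm{kl}(1/2+\Delta_v,1/2-\Delta_v)\le16\Delta_v^2$. Pinsker's inequality and the chain rule therefore give $16\Delta_v^2\,\mathbb ET_v\ge9/32$ on the stationary instance. By (b),
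$$\mathbb ET_u\ge\sum_v\mathbb ET_v/q_v\ge\kappa/64.$$

Every block thus has $\mathbb ET_u\ge\min\{\ell/2,\kappa/64\}$. There are at least $K/(2\ell)$ disjoint blocks, and summing over them proves the theorem. ∎

### E.2 Proof of Proposition 1

In a given block, let $\zeta=\gamma_k-\Delta$. Then
$$\mathbb E\zeta=0,\qquad |\zeta|\le\Delta,\qquad \mathbb E\zeta^2=\frac{f\Delta^2}{1-f}\le2f\Delta^2.$$
Let $\zeta'$ be an independent copy of $\zeta$, and put $v=1/4-\Delta^2\ge1/5$. For a block of length $t\le\ell$, the $\chi^2$ divergence of its law under $\mathbb Q$ from its law under $\mathbb P$ is
$$\mathbb E(1+\zeta\zeta'/v)^t-1\le t^2(\mathbb E\zeta^2)^2/v^2\le100f^2\ell^2\Delta^4 .$$
Here we used $(1+y)^t\le e^{ty}\le1+ty+t^2y^2$ for $|ty|\le1$.

The blocks are independent under all the laws involved, and $\mathrm{KL}\le\chi^2$. This proves the first bound.

For the other two, use $\mathrm{kl}(1/2,1/2+y)\le5y^2$ for $0\le y\le1/5$ on block $b$. Take $y=\Delta$ for the second bound and $y=\Delta/(1-f)\le2\Delta$ for the third. ∎

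### E.3 Proof of Theorem 3

Draw the $K$ costs of the risky action in advance. The learner's actions are then a function of these costs and its own randomness. Let $T$ be the number of risky plays. By Pinsker's inequality, a KL divergence of at most $1/32$ implies a total variation distance of at most $1/8$.

**Strong regret, stationary instance.** The case $L=1$ is (1), whose proof uses only two-action instances. For $L\ge2$, use construction (2) with
$$f=\frac{4R}K\le\frac1{25},\qquad \ell=\Bigl\lceil\frac{192R}L\Bigr\rceil\le\frac{193R}L\le K,\qquad \Delta=\frac1{400}\sqrt{\frac{L_0}R},$$
and $n=\lceil K/\ell\rceil\le2K/\ell$ blocks.

Let $\mathcal G$ be the event $\sum_bZ_b\le\lfloor L/2\rfloor$. On $\mathcal G$, the instance has at most $L$ changes. By Markov's inequality, both unconditionally and given $Z_b=1$, the event $\mathcal G$ fails with probability at most
$$\frac{fn}{\lfloor L/2\rfloor}\le\frac{24R}{\ell L}\le\frac18 .$$

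Proposition 1 and the definition of $L_0$ give
$$\mathrm{KL}(\mathbb Q_b^1\|\mathbb P)\le\frac{965}{400^2}\cdot\frac{L_0}L+\frac{617600}{400^4}\cdot\frac{L_0^2R}{LK}\le\frac1{32}.$$

Strong regret counts the idle plays in blocks with $Z_b=1$. Condition on this event for the block containing each episode. This gives
$$R\ge\mathbb E[\mathcal R_+\mathbf 1_{\mathcal G}]\ge f\sum_{k=1}^K\Bigl(\mathbb P(\text{idle in episode }k)-\frac18-\frac18\Bigr)=f\Bigl(\frac{3K}4-\mathbb E_{\mathbb P}T\Bigr).\tag{E.1}$$
Hence $\mathbb E_{\mathbb P}T\ge K/2$. The expected violation on the stationary instance is at least $K\Delta/2=K\sqrt{L_0/R}/800$.

**Strong regret, changing instance.** Let $m\ge2$. Repeat the construction with $m$ in place of $L$ and with $\Delta=\sqrt{m/R}/400$. Now
$$\mathrm{KL}(\mathbb Q_b^1\|\mathbb Q_b^0)\le20\cdot193/400^2\le1/32,$$
so $\mathbb Q_b^1$ is within $1/8$ of $\mathbb Q$ in total variation. Thus (E.1) holds with $\mathbb Q$ in place of $\mathbb P$, and $\mathbb E_{\mathbb Q}T\ge K/2$.

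The expected number of episodes in which the risky action is safe is $fK$. Therefore
$$\mathbb E[\mathrm{Viol}\,\mathbf 1_{\mathcal G}]\ge\Delta(K/2-fK-K/8)\ge\Delta K/4 .$$
Some instance with at most $m$ changes thus has expected violation at least $K\sqrt{m/R}/1600$.

For $m\le1$ we have $m\le L_0$, and the stationary bound suffices. Otherwise, take the larger of the two bounds. This proves (i).

**Signed regret, stationary instance.** Use (2) with
$$f=\frac12,\qquad \ell=\lceil K/L\rceil\le\frac{2K}L,\qquad \Delta=\frac{L^{1/4}}{10\sqrt K}.$$
There are at most $L$ blocks, so every realization has at most $L$ changes.

Signed regret equals the number of episodes in which the risky action is safe, minus $T$. The regret assumption therefore gives $\mathbb E_{\mathbb Q}T\ge3K/8$. By Proposition 1,
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le100K^2\Delta^4/L=1/100.$$
Hence $\mathbb E_{\mathbb P}T\ge K/4$. The expected violation on the stationary instance is at least $L^{1/4}\sqrt K/40$.

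**Signed regret, changing instance.** Let $m\ge1$. Take $f=1/2$, $\ell=\lceil K/m\rceil$ and $\Delta=\sqrt{m/K}/40$. As before, $\mathbb E_{\mathbb Q}T\ge3K/8$.

Let $T_z$ count the risky plays in blocks with $Z_b=z$. Since $\mathrm{KL}(\mathbb Q_b^1\|\mathbb Q_b^0)\le1/40$, we have $\mathbb ET_1-\mathbb ET_0\le K/16$. Thus $\mathbb ET_0\ge5K/32$. Each of these plays incurs violation $2\Delta$, so some realization has expected violation at least $\sqrt{mK}/128$.

Taking the larger of the last two bounds proves (ii). ∎
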